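# Information limits of quantum filtering with multiple measurements: photon counting plus two nats per photon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the information that a quantum filter can obtain about a finite-dimensional system from one output channel measured in real time, that is, without storing light or feeding back on the source. For every state of the light, no such measurement gains more than two nats per photon over a single ideal photon counter, and the constant two is sharp. We deduce that, for two classes of signals, diffusive and Poissonian measurements together are optimal among real-time detectors up to a universal factor. For any finite ensemble of pure single-photon pulses, the better of two explicit open-loop detectors obtains at least 1/27 of the optimal information. For any finite ensemble of coherent pulses, two homodyne detectors and one counter steered by the filter obtain at least 1/4.

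## 1. INTRODUCTION

A quantum filter turns a measurement record into the conditional state of an open system [3]. The quality of this estimate depends on the detector, and the choice of detector is wide. The output beam can be divided among homodyne detectors and photon counters, each part can be mixed with a local oscillator, and every setting can be changed in response to the record.

Filters for single-photon and multi-photon inputs were derived in [9], [18], and filters for simultaneous diffusive and Poissonian measurements in [8]. Dong, Zhang and Amini [6], [7] joined these lines of work. They obtained the single-photon filter for two detectors behind a beam splitter, and their simulations show that reading both ports is better than discarding one. Their design raises two general questions. How much can multiple measurements gain over one detector that receives all the light? And does a simple combination of homodyne detection and counting come close to the best adaptive measurement?

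Answers are known in special cases. Two pure states can be discriminated optimally by counting with feedback [5], [20]. For larger ensembles, receivers that greedily maximize the information rate have been proposed [2], [4], without a guarantee relative to the optimum. Limits on communication rates with coherent states are known for Gaussian receivers [19] and for classes of feedback receivers [4], [16]. The recent preprint [21] compares fixed optics, feedback and the quantum optimum for coherent-state codes. Several of these works allow interference between time slots, which we exclude. Tsang [22] found a Fisher-information limit on local measurements of weak thermal light. We know of no earlier bound on the gain over counting that holds for every quantum state of the light and is independent of the number of modes.

In this paper, we answer both questions with mutual information as the measure of performance. We consider one channel and all *real-time detectors* (Definition 1). These may use any feedback on their own settings, but they do not store light or act on the source. Let $Y$ be the record of such a detector, $N$ the record that an ideal time-resolving counter would produce instead, and $\bar n$ the mean photon number. For any finite-dimensional quantum or classical system $R$ correlated with the light, we prove the sharp inequality

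$$I(R;Y)\le I(R;N)+2\bar n .$$

For measurements with a quantum memory, the gain from one photon is unbounded. We then use the inequality to construct detectors that attain a fixed fraction of the real-time optimum. The fraction is $1/27$ for finite ensembles of pure single-photon pulses and $1/4$ for finite ensembles of coherent pulses. Neither depends on the prior or on the number, shapes or energies of the pulses.

The analytic input is the smoothness inequality of Ball, Carlen and Lieb [1]. Iterating such inequalities along a martingale goes back to Pisier [14], and Ricard and Xu [15] gave sharp noncommutative versions. Differentiation in the exponent is Gross's method [10], and our Lemma 3.2 is an operator form of Rothaus's lemma [17]. The link to filtering is that every real-time detector has the conditional orthogonality that these methods require.

Section 2 sets up the model. Section 3 proves the results and gives examples, and Section 4 lists what remains open.

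*Notation.* Logarithms are natural, $\mathrm S$ is the von Neumann entropy, and $\dagger$ is the adjoint. Inner products are linear in the second argument. The Schatten norms are $\|\cdot\|_p$, with $\|\cdot\|=\|\cdot\|_2$. For a probability vector $w$ and $f\ge0$ we write $\mathrm{Ent}_w f=\sum_xw_xf_x\log(f_x/\sum_yw_yf_y)$. The vacuum is $|0\rangle$, the single-photon state with wave packet $\xi$ is $|1_\xi\rangle=B^\dagger(\xi)|0\rangle$, and $D(g)$ is the displacement operator.

## 2. PRELIMINARY

### A. Systems and Output Fields

We observe one channel on $[0,T]$. Pulses on the half line are covered by a deterministic change of time. Let $\mathsf F_{s,t}$ be the Fock space over $L^2[s,t]$. We identify $\mathsf F_{0,T}$ with $L^2(\Gamma,d\sigma)$, where $\Gamma$ consists of the finite sets $\sigma\subset[0,T]$ of arrival times. The measure $d\sigma$ is Lebesgue measure on ordered tuples and gives mass one to the empty set.

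Let $R$ have a Hilbert space $\mathsf R$ of dimension $d<\infty$. The joint state of $R$ and the field is arbitrary. For example, $R$ may be an $(S,L,H)$ system at time $T$, driven by any input, with unobserved channels and lost light traced out.

Purify the joint state with a separable space $\mathsf E$, and identify $\mathsf R\otimes\mathsf E$ with the space $\mathsf K$ of Hilbert–Schmidt operators $\mathsf E\to\mathsf R$. The purification is a function $\Psi\in L^2(\Gamma;\mathsf K)$, and

$$\rho_R=\int\Psi(\sigma)\Psi(\sigma)^\dagger d\sigma,\qquad \bar n=\int|\sigma|\,\|\Psi(\sigma)\|^2d\sigma. \tag{2.1}$$

By restricting to its support, we take $\rho_R$ to be invertible.

### B. Real-time Detectors

The following definition says that, at every time, the detector has finished measuring the earlier light and measures the later light in a way that may depend on the result.

**Definition 1.** A *real-time detector* is a filtered probability space $(\Omega,(\mathcal Y_t),\mu)$ with linear maps $V_{s,t}:\mathsf F_{s,t}\to L^2(\Omega,\mathcal Y_t,\mu)$ such that

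$$\mathbb E_\mu\big[\,\overline{V_{s,t}\psi}\;V_{s,t}\psi'\,\big|\,\mathcal Y_s\big]=\langle\psi,\psi'\rangle,\qquad s<t, \tag{2.2}$$

$$V_{s,u}(\psi\otimes\psi')=(V_{s,t}\psi)(V_{t,u}\psi'),\qquad s<t<u. \tag{2.3}$$

Put $V=V_{0,T}$. On input $\psi$, the outcome has law $|V\psi|^2d\mu$. The record $Y$ is any function of the outcome, possibly randomized.

By (2.2), $V$ is an isometry. Displacements are unitary and factorize over time intervals, so $VD(g)$ is again a real-time detector.

We now check that the usual optical networks are of this type. Split the beam into finitely many ports with amplitudes $r_j(t)$, where $\sum_j|r_j|^2=1$. Each port ends in a homodyne detector, or in a counter preceded by a displacement $\gamma_j(t)$. The settings $r_j,\gamma_j$ are predictable, and $\int_0^T|\gamma_j|^2dt$ is bounded by a constant. Under $\mu$, let the homodyne records $W_j$ and the counting records $N_j$ be independent standard Wiener and Poisson processes.

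Let $V_{s,t}$ send the exponential vector $\sigma\mapsto\prod_{\tau\in\sigma}f(\tau)$ to

$$U^f=\prod_{j\ \mathrm{hom}}e^{\int r_jf\,dW_j-\frac12\int(r_jf)^2d\tau}\prod_{j\ \mathrm{count}}\Big[e^{\int(\frac12-\frac12|\gamma_j|^2-\bar\gamma_jr_jf)d\tau}\prod_{\tau\in N_j}(r_jf+\gamma_j)(\tau)\Big], \tag{2.4}$$

where all times range over $(s,t]$. Then $e^{-\|f\|^2}|U^f|^2$ is the likelihood of records with drifts $2\,\mathrm{Re}(r_jf)$ and intensities $|r_jf+\gamma_j|^2$. These are the statistics of the network on coherent inputs, and they determine its measurement.

Put $c_j=\overline{r_jf}+r_jg$ and $k_j=\overline{(r_jf+\gamma_j)}(r_jg+\gamma_j)$. Multiplying out gives $\overline{U^f}U^g=e^{\langle f,g\rangle}M$, where $M$ is the stochastic exponential of

$$\sum_{j\ \mathrm{hom}}\int c_j\,dW_j+\sum_{j\ \mathrm{count}}\int(k_j-1)(dN_j-d\tau).$$

The integrals $\int|c_j|^2$ and $\int|k_j|$ are bounded by constants. Hence the Girsanov density for drifts $\mathrm{Re}\,c_j$ and intensities $|k_j|$ is a martingale, and $|M|$ is at most a constant times that density. So $M$ is a martingale, which gives (2.2) on exponential vectors. Equation (2.3) is clear on these vectors, and both identities extend by linearity and continuity. This proves the following lemma.

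**Lemma 2.1.** *Every network described above is a real-time detector.*

**Remark 2.1.** The two schemes of [6] have $(r_1,r_2)=e^{i\theta}(\sqrt{1-r^2},\,ir)$ and no displacement. Inefficiency is modeled by leaving a port out of the record.

### C. Quantum Filtering and Information

Given the complete outcome, the filtered state is $\rho^Y=AA^\dagger/\|A\|^2$ with $A=V\Psi$. The information in a record is the mean reduction of entropy,

$$I(R;Y)=\mathrm S(\rho_R)-\mathbb E\,\mathrm S(\rho^Y). \tag{2.5}$$

By concavity of $\mathrm S$, processing the outcome cannot increase (2.5). In upper bounds we may therefore take $Y$ to be the complete outcome. Define

$$\Phi(A)=\mathrm{Tr}\Big[AA^\dagger\Big(\log\frac{AA^\dagger}{\|A\|^2}-\log\rho_R\Big)\Big],\qquad\Phi(0)=0 .$$

This function is continuous and satisfies $0\le\Phi(A)\le C\|A\|^2$, so $F\mapsto\int\Phi(F)$ is continuous on $L^2$. We have

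$$I(R;Y)=\int\Phi(V\Psi)\,d\mu,\qquad I(R;N)=\int\Phi(\Psi)\,d\sigma. \tag{2.6}$$

A classical label $X$ with prior $w$ and pure field states $\psi_x$ corresponds to $\Psi=\mathrm{diag}(\sqrt{w_x}\,\psi_x)$. Then (2.5) is Shannon's mutual information, and

$$\Phi\big(\mathrm{diag}(\sqrt{w_x}f_x)\big)=\mathrm{Ent}_w|f|^2. \tag{2.7}$$

For such an ensemble, $I^*$ denotes the supremum of $I(X;Y)$ over all real-time detectors.

## 3. INFORMATION FROM MULTIPLE MEASUREMENTS

Subsection A prepares an entropy inequality. Subsection B compares real-time detectors with photon counting, and Subsection C extends the comparison to modes that can be measured repeatedly. Near-optimal detectors for single-photon and coherent pulses are constructed in Subsections D and E. Subsection F gives examples.

### A. A Smoothness Inequality

We start from a known result.

**Lemma 3.1** ([1]; see also [15, Theorem 2]). *For $2\le p<\infty$ and $A,B\in\mathsf K$,*

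$$\|A+B\|_p^2+\|A-B\|_p^2\le2\|A\|_p^2+2(p-1)\|B\|_p^2. \tag{3.1}$$

The function $g(t)=\|A+tB\|_p^2$ is convex, and by (3.1) the function $g(t)-(p-1)t^2\|B\|_p^2$ is concave. Hence $g$ is differentiable. The derivative $\Lambda_A(B)=g'(0)$ is sublinear and odd in $B$, so it is real-linear. Also $|\Lambda_A(B)|\le2\|A\|_p\|B\|_p$.

Concavity gives $g(1)\le g(0)+g'(0)+(p-1)\|B\|_p^2$. Replacing $B$ by $B/u$ and multiplying by $|u|^2$, we get

$$\|uA+B\|_p^2\le|u|^2\|A\|_p^2+\Lambda_A(\bar uB)+(p-1)\|B\|_p^2,\qquad u\in\mathbb C. \tag{3.2}$$

The case $u=0$ is trivial.

To pass from norms to entropy, set $\delta_p(A)=2(\|A\|_p^2-\|A\|^2)/(p-2)$. Since $A$ has at most $d$ nonzero singular values, $d^{2/p-1}\|A\|^2\le\|A\|_p^2\le\|A\|^2$. This and differentiation in $p$ give

$$|\delta_p(A)|\le\|A\|^2\log d,\qquad \Phi(A)=\lim_{p\downarrow2}\delta_p(A)-\mathrm{Tr}[A^\dagger(\log\rho_R)A]. \tag{3.3}$$

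The last term is a quadratic form in $A$. Its integral is preserved by isometries that act only on the field.

Now let $u\in L^2(\mu)$ have norm one, and let $B\in L^2(\mu;\mathsf K)$ satisfy $\int\bar uB\,d\mu=0$. When (3.2) is integrated, its middle term vanishes, and the result is an equality at $p=2$. Subtracting that equality gives

$$\int\delta_p(uA+B)\,d\mu\le\delta_p(A)+\int\big[\delta_p(B)+2\|B\|_p^2\big]d\mu .$$

The cross terms of the quadratic form in (3.3) also integrate to zero. Dominated convergence as $p\downarrow2$ proves the next lemma.

**Lemma 3.2.** *For such $u$ and $B$, and any fixed $A\in\mathsf K$,*

$$\int\Phi(uA+B)\,d\mu\le\Phi(A)+\int\big[\Phi(B)+2\|B\|^2\big]d\mu. \tag{3.4}$$

### B. Comparison with Photon Counting

Fix a real-time detector. We first show that, for $p\ge2$ and every $\Psi\in L^2(\Gamma;\mathsf K)$, normalized or not,

$$\int\|V\Psi\|_p^2\,d\mu\le\int(p-1)^{|\sigma|}\|\Psi(\sigma)\|_p^2\,d\sigma. \tag{3.5}$$

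Take a partition $0=t_0<\dots<t_m=T$, and let $e_k$ be the normalized indicator of the $k$th interval. For $K\subset\{1,\dots,m\}$, let $|K\rangle$ be the product of $|1_{e_k}\rangle$ for $k\in K$ and of the vacuum on the other intervals. Suppose first that $\Psi=\sum_KA_K|K\rangle$ with $A_K\in\mathsf K$.

Separate the last interval by writing $\Psi=\Psi_0\otimes|0\rangle+\Psi_1\otimes|1_{e_m}\rangle$, and put $s=t_{m-1}$. By (2.3),

$$V\Psi=aF_0+bF_1,\qquad F_i=V_{0,s}\Psi_i,\quad a=V_{s,T}|0\rangle,\quad b=V_{s,T}|1_{e_m}\rangle .$$

The $F_i$ are $\mathcal Y_s$-measurable. By (2.2), the conditional means of $|a|^2$, $|b|^2$ and $\bar ab$ are $1$, $1$ and $0$. Apply (3.2) with $u=a$, $A=F_0$ and $B=bF_1$. Its middle term is

$$\mathrm{Re}(\bar ab)\,\Lambda_{F_0}(F_1)+\mathrm{Im}(\bar ab)\,\Lambda_{F_0}(iF_1).$$

This is integrable, because $aF_0$ and $bF_1$ are square integrable, and it has conditional mean zero. Therefore

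$$\int\|V\Psi\|_p^2\,d\mu\le\int\|V_{0,s}\Psi_0\|_p^2\,d\mu+(p-1)\int\|V_{0,s}\Psi_1\|_p^2\,d\mu .$$

Repeating this on the earlier intervals bounds the left side by $\sum_K(p-1)^{|K|}\|A_K\|_p^2$. That sum equals the right side of (3.5), because the unit vectors $|K\rangle$ have disjoint supports in $\Gamma$.

Coincident arrival times form a null set. Hence vectors of the above form with at most $n$ photons are dense among all vectors with at most $n$ photons. Both sides of (3.5) are continuous on that subspace, so (3.5) holds there. Truncating the photon number of a general $\Psi$ completes the proof of (3.5).

At $p=2$, (3.5) is an equality. For bounded photon number, subtract this equality, multiply by $2/(p-2)$ and let $p\downarrow2$. By (3.3) and dominated convergence,

$$\int\Phi(V\Psi)\,d\mu\le\int\big[\Phi(\Psi(\sigma))+2|\sigma|\,\|\Psi(\sigma)\|^2\big]d\sigma. \tag{3.6}$$

Truncation extends (3.6) to all $\Psi$, since the left side is continuous and the integrand on the right is nonnegative.

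To test sharpness, take the coherent pulse $\sqrt{\bar n/m}\sum_kX_ke_k$ with independent uniform signs $X_k$. Counting gives no information. Homodyne detection gives $2X_k\sqrt{\bar n/m}$ plus standard Gaussian noise in each interval. This carries $2\bar n/m+o(1/m)$ nats, so the total tends to $2\bar n$.

For a prescribed $I_0\ge0$, move an amount $\delta$ of the energy into an independent coherent pulse that occupies one of $M$ further intervals, chosen uniformly. Count the photons in those intervals. Choose $\delta$ so that the resulting information $(1-e^{-\delta})\log M$ equals $I_0$. Then $\delta\to0$ as $M\to\infty$, and the total information tends to $I_0+2\bar n$.

Combining (2.6), (3.6) and this example, we obtain the main theorem.

**Theorem 3.1.** *For every joint state of a finite-dimensional system $R$ and one field channel, and for every real-time detector,*

$$I(R;Y)\le I(R;N)+2\bar n. \tag{3.7}$$

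*For any prescribed values of $I(R;N)\ge0$ and $\bar n>0$, the right side is the supremum of $I(R;Y)$ over such systems, states and detectors.*

In terms of conditional states, the theorem reads as follows.

**Corollary 3.1.** *Let a finite-dimensional open system have any initial state and any input field, and let $\bar n$ be the mean number of photons that reach the detector in one channel during $[0,T]$. The filter of any real-time detector and the photon-counting filter satisfy*

$$\mathbb E\,\mathrm S(\rho^Y)\ge\mathbb E\,\mathrm S(\rho^N)-2\bar n .$$

**Remark 3.1.** This applies to the state $\rho^{11}(T)$ of both filters in [6], and it remains true when $r$ and $\theta$ are controlled by feedback. It is informative when $2\bar n<\log d$, that is, for large systems or weak output.

The norm inequality also bounds probabilities of correct decision. Take $d$ equiprobable pure $n$-photon states with the same counting statistics. Then $\int\|\Psi\|_p^2d\sigma=d^{2/p-1}$. The best probability of guessing the label is $\int\|V\Psi\|_\infty^2d\mu$, which by (3.5) is at most $(p-1)^nd^{2/p-1}$. We choose $p=2(\log d)/n$.

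**Corollary 3.2.** *If $1\le n\le\log d$, no real-time detector identifies one of these $d$ states with probability greater than $d^{-1}(2e\log d/n)^n$.*

### C. Modes Measured in Any Order

A similar bound holds for $m$ separate modes that can be stored and revisited but not made to interfere. Give each mode a finite photon-number cutoff. We allow finitely many rounds. In each round, one mode undergoes an arbitrary finite-dimensional instrument with finitely many outcomes, chosen according to all earlier outcomes. These are the finite protocols of local operations and classical communication (LOCC).

Refine each instrument so that outcome $j$ has one Kraus operator. After padding with zero rows, QR factorization writes this operator as an isometry times a square upper triangular matrix $C^j$ in the number basis. Absorb the isometry into the next operation on that mode. We still have $\sum_jC^{j\dagger}C^j=I$.

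We claim that the potential $\sum_{\mathbf n}(p-1)^{|\mathbf n|}\|\Psi_{\mathbf n}\|_p^2$, summed over the unnormalized branches, does not increase in a round. Fix the occupation numbers of the other modes, and let $A_k$ be the coefficient of $k$ photons in the measured mode. Put

$$P_l=\sum_{j,n}(p-1)^{\max(n,l)}\Big\|\sum_{k\ge l}C^j_{nk}A_k\Big\|_p^2 .$$

Only the rows $n\le l$ contain $A_l$, and $\sum_{j,\,n\le l}\overline{C^j_{nl}}C^j_{nk}=\delta_{lk}$. Summing (3.2) over these rows, with $u=C^j_{nl}$ and $A=A_l$, gives

$$P_l\le(p-1)^l\|A_l\|_p^2+P_{l+1}.$$

Thus $P_0\le\sum_l(p-1)^l\|A_l\|_p^2$, which is the claim.

At the end of the protocol, refine the outcome by counting every mode. All weights in the potential are at least one, so we obtain the analogue of (3.5). Differentiating at $p=2$ as before proves the following statement.

**Proposition 3.1.** *Inequality (3.7) holds for every finite LOCC protocol on finitely many truncated modes, with $N$ the list of their photon numbers.*

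### D. Near-optimal Detection of Single-photon Pulses

Let $X$ take finitely many values with prior $w$, and let the field be $|1_{\xi_x}\rangle$ with $\|\xi_x\|=1$. Such an ensemble arises when one photon scatters without loss from a ground-state atom of unknown detuning or coupling.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_xw_x|\xi_x\rangle\langle\xi_x|$, and let $\phi$ be a unit eigenvector for $\lambda_1$. Define

$$c_x=\langle\phi,\xi_x\rangle,\qquad\zeta_x=\xi_x-c_x\phi,$$

$$\varepsilon=1-\lambda_1=\sum_xw_x\|\zeta_x\|^2,\qquad J=\int_0^T\mathrm{Ent}_w|\zeta(t)|^2\,dt. \tag{3.8}$$

*Upper bound.* For any real-time detector, $V\Psi=uA+V\Psi_\zeta$, where

$$u=V|1_\phi\rangle,\qquad A=\mathrm{diag}(\sqrt{w_x}\,c_x),\qquad\Psi_\zeta=\mathrm{diag}\big(\sqrt{w_x}\,|1_{\zeta_x}\rangle\big).$$

Since $V$ is an isometry and $\zeta_x\perp\phi$, Lemma 3.2 applies with $B=V\Psi_\zeta$, and $\int\|B\|^2d\mu=\varepsilon$. By (3.6) and (2.7), $\int\Phi(B)\,d\mu\le J+2\varepsilon$. Since $|c_x|\le1$, we also have $\Phi(A)\le-(1-\varepsilon)\log(1-\varepsilon)\le\varepsilon$. Adding these bounds gives

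$$I^*\le J+5\varepsilon. \tag{3.9}$$

*A displaced counter.* Apply $D(\phi)$, a displacement with mean photon number one, and count. Call the resulting information $I_{\rm c}$. We have

$$D(\phi)|1_{\xi_x}\rangle=\big(B^\dagger(\xi_x)-c_x\big)D(\phi)|0\rangle .$$

The one-photon component of this vector is $e^{-1/2}(\xi_x-c_x\phi)=e^{-1/2}\zeta_x$. Thus the dominant wave packet cancels on outcomes with exactly one click. Keeping only these outcomes in (2.6), and using $\Phi\ge0$, we get

$$I_{\rm c}\ge J/e. \tag{3.10}$$

*Two homodyne detectors.* Use the two-homodyne scheme of [6] with $r^2=1/2$ and $\theta=0$, and call its information $I_{\rm h}$. By (2.4),

$$V|1_\xi\rangle=\frac1{\sqrt2}\int\xi\,(dW_1+i\,dW_2).$$

Orthonormal wave packets are thus mapped to independent standard complex Gaussian variables. Each $|V|1_{\xi_x}\rangle|^2$ is exponential with mean one. Their $w$-average equals $Q=\sum_i\lambda_iE_i$, where the $E_i$ are independent exponentials with mean one. Consequently

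$$I_{\rm h}=\mathbb E[E_1\log E_1]-\mathbb E[Q\log Q]=\mathbb E\,\mathrm{Ent}_\lambda(E). \tag{3.11}$$

This is the subentropy of Jozsa, Robb and Wootters [11].

If $f\ge0$ and $\sum_i\lambda_if_i^2=1$, Jensen's inequality gives

$$\mathrm{Ent}_\lambda f^2\ge-2\log\sum_i\lambda_if_i\ge1-\Big(\sum_i\lambda_if_i\Big)^2 .$$

By homogeneity, $\mathrm{Ent}_\lambda f^2\ge\mathrm{Var}_\lambda f$ for all $f\ge0$. Take $f_i=\sqrt{E_i}$, whose mean is $\sqrt\pi/2$. Then

$$I_{\rm h}\ge\Big(1-\frac\pi4\Big)\Big(1-\sum_i\lambda_i^2\Big)\ge\Big(1-\frac\pi4\Big)\varepsilon. \tag{3.12}$$

Since $e+5/(1-\pi/4)<27$, inequalities (3.9), (3.10) and (3.12) prove the following theorem.

**Theorem 3.2.** *For every finite ensemble of pure single-photon pulses,*

$$\frac{J+5\varepsilon}{27}\le\max(I_{\rm c},I_{\rm h})\le I^*\le J+5\varepsilon .$$

*In particular, one of two detectors without feedback obtains at least $1/27$ of the information available to any real-time detector.*

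### E. Near-optimal Joint Homodyne and Photon-counting Detection of Coherent Pulses

Now let the field be coherent with amplitude $\alpha_x\in L^2[0,T]$, again for finitely many labels. Split the beam into three equal parts. Two parts go to homodyne detectors for orthogonal quadratures. The third is displaced so as to cancel the filter's current estimate of the field, and is then counted. Cancelling a field before counting is the idea of Kennedy's receiver [12].

Let $Y^\circ$ be the joint record and $w_x(t)$ the posterior. Put

$$\hat\alpha(t)=\sum_xw_x(t-)\alpha_x(t),\qquad\beta_x=\alpha_x-\hat\alpha,\qquad v(t)=\sum_xw_x(t-)|\beta_x(t)|^2 .$$

The port amplitudes are $(1,-i,1)/\sqrt3$ and the displacement is $-\hat\alpha/\sqrt3$. Given $X=x$, the homodyne drifts are $\frac2{\sqrt3}(\mathrm{Re}\,\alpha_x,\mathrm{Im}\,\alpha_x)$, and the counter $N_3$ has intensity $|\beta_x|^2/3$.

This feedback law is well defined. The homodyne factors of the likelihoods are explicit. Between clicks, the logarithms of the nonzero counting factors solve an ordinary differential equation. Its right side is bounded and Lipschitz, with the integrable constant $C\max_x|\alpha_x(t)|^2$. At a click, the factors are multiplied by $|\beta_x|^2/3$. If all of them vanish, which has probability zero under the actual law, we set $\hat\alpha=0$ from then on. Finally, $\int|\hat\alpha|^2\le\sum_x\|\alpha_x\|^2$, so Lemma 2.1 applies.

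With innovation Wiener processes $\tilde W_1,\tilde W_2$, the filter is

$$dw_x=w_x(t-)\Big[\tfrac2{\sqrt3}\big(\mathrm{Re}\,\beta_x\,d\tilde W_1+\mathrm{Im}\,\beta_x\,d\tilde W_2\big)+\Big(\frac{|\beta_x|^2}{v}-1\Big)\Big(dN_3-\frac v3\,dt\Big)\Big],$$

where the last term is omitted when $v=0$. Let $\ell(a,b)=a\log(a/b)-a+b\ge0$. We apply Itô's formula to the bounded process $\sum_xw_x\log w_x$ and localize. This gives the standard formula for the information in Wiener and Poisson observations [13]:

$$I(X;Y^\circ)=\frac13\,\mathbb E\int_0^T\sum_xw_x(t)\big[\ell(|\beta_x|^2,v)+2|\beta_x|^2\big]dt. \tag{3.13}$$

Terms with $w_x=0$ are omitted. The equal split makes the two terms appear in the same proportion as in (3.7).

Let $Y$ be the record of any real-time detector. Generate $Y$ and $Y^\circ$ independently given $X$. Then

$$I(X;Y)\le I(X;Y^\circ)+I(X;Y\mid Y^\circ). \tag{3.14}$$

Condition on the whole of $Y^\circ$. The functions $\hat\alpha$ and $v$ are then fixed, and the prior becomes $w(T)$. The record $Y$ is that of the real-time detector $VD(\hat\alpha)$ acting on the coherent pulses $\beta_x$.

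The counting information of these pulses is at most their mean relative entropy with respect to any fixed law. Choose the Poisson process of intensity $v$, for which the relative entropy is $\int\ell(|\beta_x|^2,v)\,dt$. Theorem 3.1 now gives

$$I(X;Y\mid Y^\circ)\le\mathbb E\int_0^T\sum_xw_x(T)\big[\ell(|\beta_x|^2,v)+2|\beta_x|^2\big]dt .$$

The bracket is nonnegative and known at time $t$, and $w_x$ is a martingale. We may therefore replace $w_x(T)$ by $w_x(t)$. By (3.13), the right side equals $3I(X;Y^\circ)$. Substituting this into (3.14) proves the following theorem.

**Theorem 3.3.** *For every finite ensemble of coherent pulses of finite energy, the three-detector scheme above satisfies*

$$\tfrac14\,I^*\le I(X;Y^\circ)\le I^* .$$

**Remark 3.2.** Finding $I^*$ exactly is a stochastic control problem on the simplex of posteriors. The controller in Theorem 3.3 only needs the posterior mean, which the filter already supplies.

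### F. Examples

*The frequency of one photon.* Let $\xi_x(t)=T^{-1/2}e^{2\pi ixt/T}$ for $x=1,\dots,d$, with $d\ge3$ and a uniform prior. These states are orthogonal, so an unrestricted measurement identifies $x$ and yields $\log d$ nats. Counting yields nothing. Every real-time detector therefore yields at most two nats, and by Corollary 3.2 it succeeds with probability at most $2e(\log d)/d$. Two homodyne detectors succeed with probability $d^{-1}\mathbb E\max_iE_i\ge(\log d)/d$. So the optimal success probability has exact order $(\log d)/d$.

*Both detectors in Theorem 3.2 are needed.* By (3.11) and Jensen's inequality, $I_{\rm h}\le\mathbb E[E_1\log E_1]<1$. For $d$ equiprobable pulses with disjoint supports, however, $I^*=\log d$. Conversely, take the equiprobable pulses $\xi_\pm=\phi\cos a\pm i\zeta\sin a$, with $\phi,\zeta$ real and orthonormal and $0<a<\pi/4$. Their displaced wave functions are complex conjugates, so $I_{\rm c}=0$, although $I^*>0$.

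*Both kinds of detector in Theorem 3.3 are needed.* On coherent pulses, the drift vector of any adaptive homodyne network has squared length at most $4|\alpha_x|^2$. Comparison with the vacuum law bounds its information by $2\bar n$, whereas counting can yield $(1-e^{-\bar n})\log d$. Conversely, on the equiprobable pulses $\pm\alpha$, the cancelling counter alone keeps $\hat\alpha=0$ and learns nothing.

*Exactly one photon.* Let $\xi_X=m^{-1/2}\sum_kX_ke_k$ with independent uniform signs, and use one homodyne detector. The argument for (3.11) gives the information $\mathbb E[G^2\log G^2]-\mathbb E[Q\log Q]$, where $G$ is standard normal and $Q$ is now distributed as $\chi_m^2/m$. The second term lies between $0$ and $2/m$, and the first equals $0.7296\ldots$ Counting yields nothing. Hence the largest gain over counting for states with exactly one photon lies between $0.729$ and $2$ nats.

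## 4. CONCLUSIONS

We have shown that real-time measurement of one output channel can reduce the mean entropy of a finite-dimensional filter by at most two nats per photon beyond what photon counting achieves, and that this constant is sharp over all states of the light. For finite ensembles of pure single-photon or coherent pulses, homodyne detection and displaced counting together come within a universal factor of every real-time detector.

Three questions remain open. The best constant for states with exactly one photon is not determined. The factors $27$ and $4$ are not claimed to be optimal. Finally, Theorem 3.1 covers mixed and general multi-photon states, but we have not constructed detectors with a constant-factor guarantee for them.
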